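# A Short Proof that Rooted Stochastic Steiner Tree Is Fixed-Parameter Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-stage stochastic Steiner tree problem (SSTP) with $K$ explicitly given scenarios, non-negative costs, and a first stage that must be connected to a root. Kurz, Mutzel, and Zey proved that it can be solved in time $\mathcal{O}(3^{t^*}(Kn)^3)$, where $n$ is the number of nodes and $t^*$ is the number of terminals summed over the scenarios. Their proof reduces SSTP to a directed Steiner tree problem and calls a directed version of the Dreyfus-Wagner algorithm. We give a short, self-contained proof that needs neither step. A single update rule is applied to a single table, first for the scenarios and last for the first stage, in time $\mathcal{O}(3^{t^*}Kn^3)$. The argument also covers the directed and prize-collecting variants.

## 1 Introduction

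The Steiner tree problem (STP) asks for a cheapest way to connect given terminals in a weighted graph. It is NP-hard [8], but Dreyfus and Wagner [4] showed that it is fixed-parameter tractable in the number of terminals. Their dynamic program has one subproblem for each node and each set of terminals. Erickson et al. [5] and Hougardy et al. [7] evaluate the same subproblems more efficiently.

A network is often begun before its users are known. The two-stage stochastic Steiner tree problem (SSTP) models this situation: some edges are bought now, and the network is completed at new prices once a random scenario has revealed the terminals. Gupta et al. [6] gave approximation algorithms for restricted costs, Bomze et al. [3] a branch-and-cut algorithm, and Markhorst et al. [10] a heuristic. We consider the version in which the first-stage edges must be connected to a root, called rSSTP by Zey [12].

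Kurz, Mutzel, and Zey [9] showed that this version is fixed-parameter tractable in the total number of terminals. Theirs is the only earlier proof we know of. It joins $K+1$ copies of the graph by one-way transition edges and translates solutions to and from the resulting directed instance. That instance is then solved by a directed adaptation of the Dreyfus-Wagner algorithm, which in turn rests on shortest paths and on a decomposition of optimal trees at a joining node.

Our proof stays in the input graph and uses no other algorithm or cited result. Its one operation joins two partial solutions by an edge. The key point is that the order of the updates can do the work of the auxiliary graph: if first-stage edges are added last, they end up connected to the root. Correctness then comes down to adding one edge and deleting one edge.

The ingredients are classical. The table is that of Dreyfus and Wagner [4], and it is updated in rounds as in the Bellman-Ford algorithm [2]. Splitting a tree at one edge of its root occurs in color-coding [1] and in Nederlof's branching walks [11]. From [9] we take the ideas of counting a terminal once per scenario and of changing stage in one direction only. What we add is a way of combining these that makes the reduction unnecessary.

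## 2 Definitions

Let $G=(V,E)$ be an undirected graph with $n$ nodes and $m$ edges. An edge set is *connected at* $v$ if its edges, their end nodes, and $v$ form a connected graph. It is a *tree at* $v$ if this graph is a tree. In particular, the empty set is a tree at every node.

An instance of SSTP consists of $G$, a root $r\in V$, first-stage edge costs $c^0\ge 0$, and $K\geq 1$ scenarios. Scenario $k$ has terminals $T^k\subseteq V$, edge costs $c^k\ge 0$, and a probability $p^k$. We put $w^0:=c^0$ and $w^k:=p^kc^k$ for $1\le k\le K$. A tuple $F=(F^0,\dots,F^K)$ of edge sets has the expected cost

$$w(F):=\sum_{i=0}^{K}\sum_{e\in F^i}w^i(e).$$

It is *feasible* if $F^0$ is connected at $r$ and, for every scenario $k$, the set $F^0\cup F^k$ is connected at $r$ and joins $r$ to all of $T^k$. We seek a feasible tuple of minimum cost. (Section 5.3 treats the convention under which scenarios may avoid $r$ when $F^0=\emptyset$.) As usual, arithmetic on costs and table accesses take constant time.

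A *demand* is a pair $(k,t)$ with $t\in T^k$. Let $D^k$ be the set of demands of scenario $k$, and let $D^0$ be the set of all demands. Thus, an edge of $F^i$ is available exactly to the demands in $D^i$. The parameter is $t^*:=|D^0|=\sum_{k=1}^K|T^k|$.

For $v\in V$ and $X\subseteq D^0$, a tuple $F$ is a *plan* for $(v,X)$ if

- $F^0$ is connected at $v$, and
- for each $(k,t)\in X$, the set $F^0\cup F^k$ contains a path from $v$ to $t$, possibly of length zero.

It is a *tree plan* if, moreover, $F^0$ and all sets $F^0\cup F^k$ are trees at $v$, and $F^0\cap F^k=\emptyset$ for all $k\ge1$.

Every plan can be *pruned* to a tree plan of no greater cost. Take a spanning tree of the first stage, extend it for each $k$ to a spanning tree of the component of $v$ in $F^0\cup F^k$, and keep in $F^k$ only the edges added in this extension. Feasible tuples are plans for $(r,D^0)$, and tree plans for $(r,D^0)$ are feasible. Hence, it suffices to find a cheapest plan for $(r,D^0)$.

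## 3 Solving SSTP

We keep one number $A(v,X)$ for each $v\in V$ and $X\subseteq D^0$. Initially, $A(v,X)=0$ if $t=v$ for all $(k,t)\in X$, and $A(v,X)=\infty$ otherwise. The algorithm then runs *phases* $i=K,K-1,\dots,0$, in this order. Each phase consists of $n-1$ *rounds*. A round of phase $i$ performs the update

$$A(v,X)\ \leftarrow\ \min\bigl\{A(v,X),\ \ A(v,X\setminus Y)+w^i(vu)+A(u,Y)\bigr\}\tag{1}$$

for each edge $vu$ in both orientations, each $X\subseteq D^0$, and each $Y\subseteq X\cap D^i$, in any order. This is the entire algorithm. We show that in the end $A(v,X)$ is the minimum cost of a plan for $(v,X)$.

**Adding an edge.** *Whenever $A(v,X)$ is finite, some plan for $(v,X)$ costs at most $A(v,X)$. Before phase $0$, this plan can be chosen with an empty first stage.*

For the initial zeros, take the plan without edges. Suppose that (1) lowers $A(v,X)$ in phase $i$. Take the plans for $(v,X\setminus Y)$ and $(u,Y)$, unite them index by index, and add $vu$ to the $i$-th set. The result costs at most the new entry. Since $Y\subseteq D^i$, the added edge is available to every demand in $Y$, so all demands in $X$ are reached from $v$. If $i>0$, the first stage is still empty. If $i=0$, the added edge links the two first stages, so the new first stage is connected at $v$. This proves the claim.

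For the converse, we give each tree plan $F$ for $(v,X)$ a *deadline*. If $F$ has no edges, its deadline is the initialization. Otherwise, let $i$ be the least index with $F^i\neq\emptyset$. Then $F^i=F^0\cup F^i$ is a tree at $v$, so $|F^i|\le n-1$. The deadline of $F$ is the end of round $|F^i|$ of phase $i$.

**Deleting an edge.** *If $F$ is a tree plan for $(v,X)$, then $A(v,X)\le w(F)$ from the deadline of $F$ onwards.*

Entries never increase, so it suffices to reach the bound by the deadline. We use induction on the number of edges of $F$. If there are none, every demand in $X$ lies at $v$, and $A(v,X)=0$ from the start.

Otherwise, let $i$ be as above and delete from $F^i$ an edge $vu$ at $v$. This cuts the tree $F^0\cup F^k$ in two for every scenario $k$ if $i=0$, and only for $k=i$ if $i>0$. In each tree that is cut, call the part containing $u$ the *far part*. A first-stage edge lies in the far part exactly if it lies on the side of $u$ in $F^0-vu$, which does not depend on $k$. So we may split the remaining edges, each keeping its index, into a tuple $F'$ formed by the far parts and a tuple $F''$ formed by the rest.

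Let $Y$ consist of those $(k,t)\in X$ for which $t$ lies in the far part of the $k$-th tree. Then $Y\subseteq D^i$, the tuple $F'$ is a tree plan for $(u,Y)$, and $F''$ is a tree plan for $(v,X\setminus Y)$. Both have no edges of index below $i$ and fewer than $|F^i|$ edges of index $i$. Their deadlines have therefore passed when round $|F^i|$ of phase $i$ begins. By induction, the update (1) for $vu$, $X$, and $Y$ in that round gives

$$A(v,X)\le w(F'')+w^i(vu)+w(F')=w(F).$$

This proves the second claim.

Since every plan can be pruned, the two claims show that the final entry $A(v,X)$ is the minimum cost of a plan for $(v,X)$, or $\infty$ if there is none. In particular, $A(r,D^0)$ is the optimal value.

There are $3^{t^*}$ pairs $Y\subseteq X\subseteq D^0$, so the algorithm performs at most $(K+1)(n-1)\cdot 2m\cdot 3^{t^*}$ updates. To obtain a solution, let each successful update create a record holding $i$, the edge $vu$, and pointers to the current records of the two entries it used. The records reachable from the final record of $(r,D^0)$ list the plan built in the first claim. One graph search collects them within the same time bound, and pruning yields an optimal feasible tuple. We have proved the following result, which contains the bound $\mathcal{O}(3^{t^*}(K|V|)^3)$ of [9, Theorem 1].

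**Theorem 1.** *SSTP with non-negative costs and a first stage connected to the root can be solved in time $\mathcal{O}(3^{t^*}K|V|^3)$, where $t^*=\sum_{k=1}^K|T^k|$. In particular, it is fixed-parameter tractable in $t^*$.*

It is essential that phase $0$ comes last, as an example similar to one in [12] shows. Take a path $r,a,t$ and one scenario with terminal $t$. Let $ra$ cost $3$ in the first stage and $1$ in the second, and let $at$ cost $1$ in the first stage and $3$ in the second. The optimum is $4$. Running phase $0$ first would return $2$, the cost of a tuple whose first stage $\{at\}$ is not connected at $r$.

## 4 Improvements

A closer count removes the factor $K$ from the number of updates. The phase of a scenario without terminals changes no entry and can be skipped. For each other scenario, put $a_k:=(3/2)^{|T^k|}\ge 3/2$. Phase $k$ involves only $2^{t^*}a_k$ pairs $(X,Y)$, because a demand outside $D^k$ cannot belong to $Y$. Moreover,

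$$\sum_k a_k\le 3\sum_k(a_k-1)\le 3\prod_k a_k=3\cdot(3/2)^{t^*}.$$

Including phase $0$, there are thus at most $8\cdot3^{t^*}nm$ updates. With reading the input and pruning, the total time is $\mathcal{O}(3^{t^*}n^3+Kn^2)$.

We make no claim that this bound is the best available. The reduction of [9] has the advantage that it can be combined with any faster algorithm for directed Steiner trees.

## 5 Extensions

The variants considered in [9] are solved by the same table within the time bound of Theorem 1.

### 5.1 Directed SSTP

In a directed graph, let "connected at $v$" mean that every node involved is reachable from $v$, and let "tree at $v$" mean an arborescence rooted at $v$. Paths are directed, and (1) is applied only to arcs $(v,u)$. The proof is unchanged, since the three facts it uses about trees still hold:

- An arborescence extends to one spanning all nodes reachable from its root.
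- A non-empty arborescence has an arc leaving its root.
- Deleting this arc leaves two arborescences, rooted at its two ends.

### 5.2 Prize-Collecting SSTP

Here, scenario $k$ has node profits $g^k\ge0$, and $T^k$ is the set of nodes with positive profit. A solution chooses which demands to serve and subtracts their expected profit from its cost. The final table holds the optimal cost for every such choice, so the optimum is

$$\min_{X\subseteq D^0}\Bigl(A(r,X)-\sum_{(k,t)\in X}p^kg^k(t)\Bigr).$$

### 5.3 SSTP without a Root Node

If the root may be chosen from a set $R\subseteq V$, with the first stage still required to be connected at the chosen root, the optimum is $\min_{v\in R}A(v,D^0)$.

The proof in [9] joins every terminal to $r$, as we do. The definition there can also be read as allowing, when $F^0=\emptyset$, any $K$ Steiner trees for the sets $T^k$, whether or not they contain $r$. To cover this reading, let $A'$ be the table just before phase $0$. By pruning and the two claims of Section 3, $A'(v,X)$ is the minimum cost of a plan for $(v,X)$ with an empty first stage. The optimum is therefore the smaller of $A(r,D^0)$ and $\sum_{k=1}^K\min_{v\in V}A'(v,D^k)$.

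## 6 Conclusion and Outlook

Rooted SSTP is solved by one update rule, applied to the stages in reverse order. Adding an edge shows that no table entry is too small, and deleting an edge shows that no final entry is too large.

The second argument needs the first stage to be a single tree. It does not cover the model of [3,12] in which the first stage may be an arbitrary forest, since two scenarios can then traverse a first-stage edge in opposite directions.

## References

1. Alon, N., Yuster, R., Zwick, U.: Color-coding. Journal of the ACM 42(4), 844–856 (1995)
2. Bellman, R.: On a routing problem. Quarterly of Applied Mathematics 16(1), 87–90 (1958)
3. Bomze, I., Chimani, M., Jünger, M., Ljubić, I., Mutzel, P., Zey, B.: Solving two-stage stochastic Steiner tree problems by two-stage branch-and-cut. In: ISAAC 2010. LNCS, vol. 6506, pp. 427–439. Springer (2010)
4. Dreyfus, S.E., Wagner, R.A.: The Steiner problem in graphs. Networks 1(3), 195–207 (1971)
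5. Erickson, R.E., Monma, C.L., Veinott, A.F.: Send-and-split method for minimum-concave-cost network flows. Mathematics of Operations Research 12(4), 634–664 (1987)
6. Gupta, A., Pál, M., Ravi, R., Sinha, A.: Boosted sampling: Approximation algorithms for stochastic optimization. In: STOC, pp. 417–426. ACM (2004)
7. Hougardy, S., Silvanus, J., Vygen, J.: Dijkstra meets Steiner: A fast exact goal-oriented Steiner tree algorithm. arXiv:1406.0492 (2014)
8. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85–103. Plenum (1972)
9. Kurz, D., Mutzel, P., Zey, B.: Parameterized algorithms for stochastic Steiner tree problems. In: MEMICS 2012. LNCS, vol. 7721, pp. 143–154. Springer (2013)
10. Markhorst, B., Zocca, A., Berkhout, J., van der Mei, R.: A fast heuristic for stochastic Steiner tree problems. arXiv:2602.23858 (2026)
11. Nederlof, J.: Fast polynomial-space algorithms using inclusion-exclusion. Algorithmica 65(4), 868–884 (2013)
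12. Zey, B.: ILP formulations for the two-stage stochastic Steiner tree problem. arXiv:1611.04324 (2016)
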